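# Data Depth as a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SVM depth of Castellanos and Mozharovskyi scores a point by the hinge loss paid to separate it from a distribution. With a rich kernel it collapses to zero as the regularisation $\lambda$ vanishes. We ask what survives this collapse, and find that it is the density. For smooth features and data of intrinsic dimension $m$, the depth is equivalent to an explicit multiple of $\lambda^{m/(m+4)}(p/\sqrt K)^{4/(m+4)}$, where $p$ is the density and $K$ is a Gauss curvature of the data in feature space. A sample of size $n$ obeys the same law if and only if $\lambda\gg n^{-1-4/m}$. For smooth radial kernels on $\mathbb R^d$ the curvature is constant, and a power of the depth estimates the density at the minimax rate, although the bandwidth stays fixed. For twice differentiable densities, $\lambda=1/n$ achieves this in every dimension. Wide ReLU networks follow an analogous law with another exponent.

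## 1 Introduction

A data depth ranks points from the centre of a distribution outwards, the standard example being the halfspace depth (Tukey, 1975). Castellanos and Mozharovskyi (2025) recast it as the risk of the best linear classifier separating a point from the data. Other losses and classifiers then give *loss depths*, among them the SVM depth. The classifiers must not be too strong, since one that can isolate any point gives every point depth zero. The same degeneracy affects the halfspace depth in infinite dimension (Dutta et al., 2011) and its kernel version (Castellanos et al., 2023). Loss depths avoid it by regularisation. Here we let the regularisation vanish and ask how the depth collapses, and how it ranks points while doing so.

The closest work concerns the square loss. Pauwels et al. (2018) showed that the regularised Christoffel function of a Sobolev-type kernel is asymptotically a power of the density. Their theorem is about the population, and they conjectured that it fails for the Gaussian kernel. For the hinge loss, Vert and Vert (2006) recovered density level sets from the one-class SVM by letting the Gaussian bandwidth tend to zero. The classifier behind the SVM depth is known in computer vision as the exemplar SVM (Malisiewicz et al., 2011; Kobayashi, 2015), but we know of no asymptotics for its loss. Our results hold for a fixed Gaussian kernel, for samples and on manifolds, and they come with an exact threshold and optimal rates.

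In section 2 we rewrite the depth as the cost of lifting a function away from zero. Section 3 gives the law of collapse and its threshold, and section 4 makes the law explicit for radial kernels. Minimax rates are obtained in section 5, and neural networks are treated in section 6.

**Notations.** $Q$ is a distribution on $\mathbb R^d$ with support $S$, and $Q_n$ is the empirical distribution of an i.i.d. sample $X_1,\dots,X_n$. We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, $\kappa_m$ for its volume in $\mathbb R^m$, and $t_+=\max(t,0)$. The Gaussian kernel is $e^{-\gamma|x-y|^2}$. Positive constants $c,C$ may change from line to line.

## 2 SVM depth: another interpretation

Fix $z\in S$. Let $\varphi$ be a bounded continuous map from a closed set containing $S$ to a Hilbert space, with kernel $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$. We allow two spaces $\mathcal H$ of classifiers:

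- **Free intercept:** $f=\langle w,\varphi\rangle+b$, as in standard SVM software. Put $e=1$.
- **No free intercept:** $f=\langle w,\varphi\rangle$, where we assume $k\ge0$ and $k(z,z)>0$. Put $e=k(\cdot,z)/k(z,z)$. A penalised intercept is the case of the kernel $k+1$.

Let $\|f\|$ be the least $\|w\|$ among the representations of $f$. In both cases $\mathcal H_z=\{h\in\mathcal H:h(z)=0\}$ is a Hilbert space, and $\|te+h\|^2=t^2\|e\|^2+\|h\|^2$ for $h\in\mathcal H_z$.

**Definition 2.1** (Castellanos and Mozharovskyi, 2025). For a distribution $P$ on $S$, let $f^*$ attain
$$V_\lambda(z|P)=\min_{f\in\mathcal H}\ \tfrac12\int(1-f)_+\,dP+\tfrac12(1+f(z))_++\lambda\|f\|^2 .$$
Write $\mathcal R_\lambda(z|P)=\lambda\|f^*\|^2$ for the penalty. The *SVM depth* is the loss $\mathcal D_\lambda(z|P)=V_\lambda(z|P)-\mathcal R_\lambda(z|P)$.

The optimal $w$ is unique by strict convexity, so both quantities are well defined.

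**Lemma 2.2.** If $V_\lambda(z|P)<1/8$, then $f^*(z)=-1$.

*Proof.* Write $V=V_\lambda(z|P)$ and $t=f^*(z)$, so that $t<-3/4$. Let $s>0$ be small.

If $t>-1$, use $(1-(1+s)f^*)_+\le(1+s)(1-f^*)_+$. The objective at $(1+s)f^*$ is then at most $(1+s)^2V+st/2$, which is less than $V$.

Suppose $t<-1$. Without a free intercept, $f^*+se$ has no larger loss and a smaller norm. With a free intercept, $(1-s)f^*+s$ has objective at most $(1-s)V$, and $V>0$ because constants have loss at least $1$. Each case contradicts optimality. ∎

Put $\bar e=(1+e)/2$, choose any scale $r>0$, and substitute $f=-e+2h/r^2$. Whenever $V_\lambda(z|P)<1/8$, we get
$$V_\lambda(z|P)=\lambda\|e\|^2+\min_{h\in\mathcal H_z}\Big\{\int\big(\bar e-h/r^2\big)_+dP+\frac{4\lambda}{r^4}\|h\|^2\Big\},\tag{1}$$
and the depth is the integral at the minimiser. The inequality "$\le$" in (1) always holds. A related reformulation of the exemplar SVM appears in Kobayashi (2015).

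## 3 Collapse

### 3.1 Depth with curvature

Let $\mathcal H_z^+$ be the cone of those $h\in\mathcal H_z$ that are nonnegative on $S$.

**Assumption M.** There is a homeomorphism $\chi$ from an open ball $U\subset\mathbb R^m$ centred at $0$, with $m\ge1$, onto a relatively open subset of $S$, and $\chi(0)=z$. The map $\varphi\circ\chi$ is $C^2$. In this chart $Q$ has a density that is continuous and positive at $0$.

We write $p(z)$ for the value of this density at $0$, and $\nabla h(z)$, $\nabla^2h(z)$ for the derivatives of $h\circ\chi$ at $0$.

**Assumption E.** Some $\psi\in\mathcal H_z^+$ has $\nabla^2\psi(z)$ positive definite and is bounded away from zero on $S$ outside each neighbourhood of $z$.

**Definition 3.1.** The *feature curvature* at $z$ is
$$K(z)=\sup\{\det\nabla^2h(z):\ h\in\mathcal H_z^+,\ \|h\|\le1\}.$$

Under Assumptions M and E it is positive and finite. It is the largest Gauss curvature of $\varphi(S)$ relative to a supporting hyperplane at $\varphi(z)$. For affine classifiers on a convex hypersurface, parametrised by its tangent plane, it is the usual Gauss curvature. The ratio $p/\sqrt K$ is invariant under $C^2$ changes of chart. The same ratio governs the mass of small caps in convex geometry (Schütt and Werner, 2004).

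Define
$$L_\lambda(z)=\Big(\frac{64\lambda}{m}\Big)^{\frac m{m+4}}\Big(\frac{2\kappa_m}{m+2}\cdot\frac{p(z)}{\sqrt{K(z)}}\Big)^{\frac4{m+4}}.$$

**Theorem 3.2.** Suppose Assumptions M and E hold. Let $\lambda=\lambda_n\to0$ and $N_n=n\lambda^{m/(m+4)}$.

1. For the population,
$$\frac{\mathcal D_\lambda(z|Q)}{L_\lambda(z)}\to1\qquad\text{and}\qquad\frac{4\mathcal R_\lambda(z|Q)}{\mathcal D_\lambda(z|Q)}\to m.$$
2. If $N_n\to\infty$, both limits hold in probability with $Q_n$ in place of $Q$.
3. If $N_n$ is bounded, then $\liminf\mathbb P(\mathcal D_\lambda(z|Q_n)=0)>0$. If $N_n\to0$, this probability tends to $1$.

The proof is in Appendix A.1. Part 3 also holds along subsequences, so $\mathcal D_\lambda(z|Q_n)/L_\lambda(z)\to1$ in probability **if and only if** $\lambda n^{1+4/m}\to\infty$. The second limit shows that the same SVM fit also estimates the intrinsic dimension.

### 3.2 Illustration

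The hinge loss does not charge a classifier for exceeding its margin. The cheapest way to isolate $z$ is therefore a steep paraboloid. If it crosses the margin at distance $r$, it pays about $r^m$ in loss and $\lambda/r^4$ in penalty, which suggests $r=\lambda^{1/(m+4)}$. The proof shows that, at this scale, (1) divided by $r^m$ converges to the minimum of
$$I(h)=p(z)\int_{\mathbb R^m}\big(1-\tfrac12u^\top\nabla^2h(z)u\big)_+du+4\|h\|^2,\qquad h\in\mathcal H_z^+ .$$

**Lemma 3.3.** We have $\inf I=\frac{m+4}4L_1(z)$. At any minimiser, the two terms of $I$ equal $L_1(z)$ and $\frac m4L_1(z)$.

*Proof.* Since $\int_B(1-|u|^2)\,du=2\kappa_m/(m+2)$, the infimum of the first term over $\|h\|=t$ is $at^{-m/2}$, where
$$a=\frac{2^{m/2+1}\kappa_m}{m+2}\cdot\frac{p(z)}{\sqrt{K(z)}}.$$
The function $at^{-m/2}+4t^2$ has its unique minimum at $t^{(m+4)/2}=ma/16$. There $at^{-m/2}=L_1(z)$ and $4t^2=\frac m4L_1(z)$. ∎

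## 4 Radial kernels with fixed bandwidth

**Assumption R.** The kernel on $\mathbb R^d$ is $k(x,y)=\mathbb E\cos\langle\omega,x-y\rangle$, where $\omega$ has a rotation-invariant density and $\mathbb E|\omega|^6<\infty$. Moreover, one of the following holds:

- the intercept is free, and we set $\theta=0$;
- $k$ is Gaussian and a penalised intercept is added, and we set $\theta=1/2$;
- $k$ is Gaussian, there is no intercept and $S$ is bounded, and we set $\theta=1$.

The first case includes the Gaussian kernel, normalised inverse multiquadrics, and Matérn kernels of order above $3$. The moment condition makes the feature map $C^3$ with bounded derivatives. Put
$$\tau=\mathbb E|\omega|^4-\theta(\mathbb E|\omega|^2)^2 .$$
For the Gaussian kernel, $\tau=4\gamma^2d(d+2-\theta d)$.

**Proposition 4.1.** Suppose Assumption R holds, and that near $z$ the distribution $Q$ has a Lebesgue density $p$ that is continuous and positive at $z$. Then Assumptions M and E hold with $m=d$, and $K(z)=(\sqrt\tau/d)^d$. Hence
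$$L_\lambda(z)=\Big(\frac{64d\lambda}{\tau}\Big)^{\frac d{d+4}}\Big(\frac{2\kappa_d\,p(z)}{d+2}\Big)^{\frac4{d+4}}.\tag{2}$$

*Proof.* Take $z=0$ and write $k(x)=k(x,0)$, so that $e=1-\theta+\theta k$. By the reproducing property, the functional $h\mapsto\Delta h(0)$ on $\mathcal H_0$ is represented by $g=\Delta k-\Delta k(0)\,e$. In particular $\|g\|^2=\Delta g(0)=\tau$.

For $\theta=0$ we have $g(x)=\mathbb E[|\omega|^2(1-\cos\langle\omega,x\rangle)]$. This is positive for $x\neq0$ and tends to $\mathbb E|\omega|^2$ at infinity. For the Gaussian kernel,
$$g=4\gamma^2|x|^2k+2d\gamma(1-\theta)(1-k).$$
In all three cases $g$ is radial and $C^4$, and $\psi=2dg/\tau$ satisfies
$$\psi(x)=|x|^2+O(|x|^4),\qquad\psi\ge c\min(|x|^2,1)\ \text{ on }S,\qquad\langle\psi,h\rangle=\frac{2d}\tau\Delta h(0).\tag{3}$$
This gives Assumption E. For $h\in\mathcal H_0^+$, the arithmetic–geometric mean inequality gives
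$$(\det\nabla^2h(0))^{1/d}\le\Delta h(0)/d\le\sqrt\tau\,\|h\|/d,$$
with equality for $h=\psi$. ∎

### 4.1 Properties

We keep Assumption R and suppose $\lambda\to0$ and $N_n\to\infty$.

▷ **Ranking.** Castellanos and Mozharovskyi (2025) assess their depths by rank correlation with the true density. In this regime the correlation becomes perfect.

**Corollary 4.2.** Suppose $Q$ has a continuous density $p$ and the law of $p(X_1)$ has no atom. Then Kendall's correlation between $(\mathcal D_\lambda(X_i|Q_n))_i$ and $(p(X_i))_i$ tends to $1$ in probability.

*Proof.* Condition on $X_1$ and $X_2$. These two points add mass at most $2/N_n\to0$ to the rescaled measures of Appendix A.1, so the proof of Theorem 3.2(2) applies at both. By (2), the pair is concordant with probability tending to $1$. By exchangeability, the expected fraction of pairs that are not concordant tends to $0$. ∎

▷ **Contamination.** Replace $Q$ by $(1-\varepsilon)Q+\varepsilon Q'$ with $\varepsilon<1$, where $Q'$ is arbitrary (with bounded support if $\theta=1$). Outside the support of $Q'$, (2) is multiplied by $(1-\varepsilon)^{4/(d+4)}$. The limiting ranking there is unchanged.

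▷ **Data on a manifold.** The ambient dimension plays no role, and mean curvature lowers the depth.

**Proposition 4.3.** Take the Gaussian kernel with a free intercept. Suppose that near $z$ the set $S$ is an $m$-dimensional $C^2$ submanifold, on which $Q$ has a volume density $p$ that is continuous and positive at $z$. Let $\vec H$ be the mean curvature vector at $z$, that is, $1/m$ times the trace of the second fundamental form. Then Assumptions M and E hold in the graph chart over the tangent space $T$, and
$$4\gamma^2\,\frac{m+2}m\le K(z)^{2/m}\le4\gamma^2\,\frac{m+2}m+2\gamma|\vec H|^2 .$$
The first inequality is strict exactly when $\vec H\ne0$.

*Proof.* Take $z=0$. Let $\omega_T$ be the projection of $\omega\sim\mathcal N(0,2\gamma I_d)$ on $T$, and put $\tau_T=\mathbb E|\omega_T|^4=4\gamma^2m(m+2)$. The function
$$g_T(x)=\mathbb E\big[|\omega_T|^2(1-\cos\langle\omega,x\rangle)\big]$$
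verifies Assumption E. It has squared norm $\tau_T$ and Hessian $(\tau_T/m)I_m$ in the chart. This gives the lower bound.

The trace of the Hessian of any $h$ in the chart is $\Delta_Th(0)+m\,\partial_{\vec H}h(0)$. This functional has squared norm $\tau_T+2\gamma m^2|\vec H|^2$. The upper bound follows as in Proposition 4.1.

If $\vec H\ne0$, put $q(x)=\mathbb E[\langle\omega,\vec H\rangle\sin\langle\omega,x\rangle]$. It is bounded and orthogonal to $g_T$. At $0$ it has ambient Hessian zero and ambient gradient $2\gamma\vec H$, which is normal to $T$. Hence $g_T+tq\in\mathcal H_0^+$ for small $t>0$. Its Hessian determinant in the chart increases to first order in $t$, while its norm changes only to second order. ∎

## 5 Statistical convergence rates

Under Assumption R, inverting (2) gives the estimator
$$\hat p_n(z)=\frac{d+2}{2\kappa_d}\Big(\frac{\tau}{64d\lambda}\Big)^{d/4}\mathcal D_\lambda(z|Q_n)^{(d+4)/4}.$$
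The generalisation bound used by Castellanos and Mozharovskyi (2025) concerns a ball of radius $\lambda^{-1/2}$, and is of order at least $(n\lambda)^{-1/2}$. It gives no information when $\lambda\le1/n$, so we use a local argument instead.

For $0<s\le2$, let $\mathcal P(s,A)$ be the following class of densities $p\le A$ on $\mathbb R^d$.

- If $s\le1$, we require $|p(x)-p(y)|\le A|x-y|^s$.
- If $s>1$, we require $|\nabla p|\le A$ and $|\nabla p(x)-\nabla p(y)|\le A|x-y|^{s-1}$.

If $\theta=1$, we also require $\operatorname{diam}S\le A$. Put
$$r=\Big(\frac{32d(d+2)\lambda}{\tau\kappa_d\,p(z)}\Big)^{\frac1{d+4}},\qquad\Theta(u)=\frac{d+2}{8\kappa_d}\big(d+4-(d+6)|u|^2\big)\mathbf 1_B(u).\tag{4}$$
Direct integration gives $\int\Theta=1$ and $\int\Theta^2=\kappa_d^{-1}\big(1+\frac{d(d+6)^2}{16(d+4)}\big)$.

**Theorem 5.1.** Suppose Assumption R holds and fix $p_0>0$. Let $\lambda\to0$ with $n\lambda^{d/(d+4)}\to\infty$. Uniformly over $p\in\mathcal P(s,A)$ and points $z$ with $p(z)\ge p_0$,
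$$\hat p_n(z)=\frac1{nr^d}\sum_{i=1}^n\Theta\Big(\frac{X_i-z}r\Big)+O_{\mathbb P}(r^s)+o_{\mathbb P}\big((nr^d)^{-1/2}\big).\tag{5}$$
Moreover:

1. If $\lambda\asymp n^{-(d+4)/(d+2s)}$, then $\hat p_n(z)-p(z)=O_{\mathbb P}(n^{-s/(d+2s)})$, with the same uniformity.
2. If $\lambda\asymp(\log n/n)^{(d+4)/(d+2s)}$, then, uniformly over the class,
$$\sup_{z:\,p(z)\ge p_0}|\hat p_n(z)-p(z)|=O_{\mathbb P}\big((\log n/n)^{s/(d+2s)}\big).$$
3. For fixed $p$ and $z$, if $nr^{d+2s}\to0$, then $\sqrt{nr^d}\,(\hat p_n(z)-p(z))$ converges in law to $\mathcal N\big(0,\,p(z)\int\Theta^2\big)$.

The proof is in Appendix A.2. The rates in parts 1 and 2 are the minimax rates of density estimation (Stone, 1980, 1983).

For $s=2$, part 1 prescribes $\lambda\asymp1/n$ in every dimension. This corresponds to an SVM with balanced class weights and a *constant* cost parameter, so neither the cost nor the bandwidth needs to change with $n$.

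By (5), the SVM creates its own local bandwidth $r$, which is smaller where the data are denser. It also creates its own smoothing kernel $\Theta$, which is compactly supported, changes sign and does not depend on $k$.

## 6 Extension to ReLU networks

Consider networks $f(x)=b+\sum_{j\le J}a_j(\langle w_j,x\rangle+b_j)_+$ of arbitrary width $J$. In Definition 2.1, replace $\|f\|^2$ by the weight decay $\Omega=\frac12\sum_j(a_j^2+|w_j|^2)$. A minimiser need not exist. We therefore let $\mathcal D^{\rm MLP}_\lambda$ be the loss of any network whose objective is within a factor $1+o(1)$ of the infimum. Let $c_d=\mathbb E(\xi_1)_+$, where $\xi$ is uniform on the unit sphere.

**Theorem 6.1.** Suppose that near $z$ the distribution $Q$ has a density $p$ that is continuous and positive at $z$. As $\lambda\to0$,
$$\mathcal D^{\rm MLP}_\lambda(z|Q)\sim\Big(\frac{2\lambda}{d\,c_d}\Big)^{\frac d{d+1}}\Big(\frac{\kappa_d\,p(z)}{d+1}\Big)^{\frac1{d+1}}.$$
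The same holds in probability for $Q_n$ if $n\lambda^{d/(d+1)}\to\infty$.

Here a cone replaces the paraboloid. The proof is in Appendix A.3. It averages neurons over spheres, a device used for radial bump functions by Wojtowytsch (2022).

## 7 Conclusion

**Discussion.** Castellanos and Mozharovskyi (2025) ask how much complexity the classifiers of a loss depth should have. For the SVM depth, small values do not by themselves indicate overfitting. The depth carries the density as long as $\lambda\gg n^{-1-4/m}$, and it starts to vanish exactly at that scale.

**Limitations.** The results are asymptotic in fixed dimension, and we report no experiments. The rates of section 5 concern full-dimensional data, at points where the density is bounded below. Nonsmooth kernels such as the Laplacian are not covered. Theorem 6.1 uses the hinge loss and unrestricted width, whereas the networks in the original experiments use the logistic loss and a fixed width.

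**Outlook.** It would be interesting to find the limit distribution of the depth at the threshold, and to know how the law of Theorem 6.1 changes for networks with at most $d$ neurons.

## A Proofs

### A.1 Collapse

After shrinking $U$, Assumption E gives
$$\psi(\chi(y))\ge c|y|^2\ \text{ on }U,\qquad\psi\ge c\ \text{ on }S\setminus\chi(U).\tag{6}$$
We first prove a deterministic statement.

**Proposition A.1.** Suppose Assumptions M and E hold. Let $\lambda=\lambda_n\to0$ and $r=\lambda^{1/(m+4)}$. Let $P_n$ be distributions on $S$ that converge weakly to $Q$. Suppose that the measures
$$\mu_n(Z)=r^{-m}P_n(\chi(rZ\cap U))$$
converge vaguely to $p(z)$ times Lebesgue measure. Then
$$r^{-m}\mathcal D_\lambda(z|P_n)\to L_1(z),\qquad r^{-m}\mathcal R_\lambda(z|P_n)\to\tfrac m4L_1(z).$$

*Proof.* Write $V_n=V_\lambda(z|P_n)$. Since $\varphi\circ\chi$ is $C^2$, the map $h\mapsto\nabla^2h(z)$ is bounded and linear, and
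$$\bar e(\chi(ru))-r^{-2}h(\chi(ru))=1-r^{-1}\nabla h(z)\cdot u-\tfrac12u^\top\nabla^2h(z)u+o(1),\tag{7}$$
uniformly for bounded $h\in\mathcal H_z$ and bounded $u$. Note also that $\lambda\|e\|^2=o(r^m)$.

*Upper bound.* Let $h\in\mathcal H_z^+$ and $h_\varepsilon=h+\varepsilon\psi$ with $\varepsilon>0$. Then $\nabla h_\varepsilon(z)=0$, because $z$ is a minimum of $h_\varepsilon$ on $S$. By (6) and the boundedness of $\bar e$, there is $R$ such that, for small $r$, the function $(\bar e-h_\varepsilon/r^2)_+$ vanishes on $S\setminus\chi(rRB)$. So (1), (7) and vague convergence give $\limsup V_n/r^m\le I(h_\varepsilon)$. Letting $\varepsilon\to0$ and optimising over $h$,
$$\limsup V_n/r^m\le\inf I.\tag{8}$$

*Compactness.* By (8), Lemma 2.2 applies for large $n$, and the minimisers $h_n$ in (1) are bounded. From any subsequence, extract one along which $h_n$ converges weakly to some $h$. The $h_n$ are uniformly bounded and equicontinuous, so they also converge locally uniformly. Since $\bar e\ge0$,
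$$\int(-h)_+\,dQ=\lim\int(-h_n)_+\,dP_n\le\lim r^2V_n=0 .$$
As $h$ is continuous, $h\in\mathcal H_z^+$. Also $\nabla^2h_n(z)\to\nabla^2h(z)$.

The vectors $v_n=\nabla h_n(z)/r$ are bounded. Otherwise $|v_n|\to\infty$ and $v_n/|v_n|\to\xi$ along a subsequence. Then (7) for $h_n$ tends to $+\infty$ uniformly on $-\xi+\frac12B$, whose $\mu_n$-mass is bounded below. This contradicts (8). We may thus assume $v_n\to v$.

*Lower bound.* For every $R$, (7) gives
$$\liminf r^{-m}\mathcal D_\lambda(z|P_n)\ge p(z)\int_{RB}\big(1-v\cdot u-\tfrac12u^\top\nabla^2h(z)u\big)_+du.$$
Averaging the integrand at $u$ and $-u$ shows, by convexity, that the right side is at least its value at $v=0$. Letting $R\to\infty$ gives the first term of $I(h)$. By weak lower semicontinuity, $\liminf r^{-m}\mathcal R_\lambda(z|P_n)\ge4\|h\|^2$.

Together with (8), these two inequalities force $h$ to minimise $I$, and force each term to converge to its counterpart in $I(h)$. Lemma 3.3 identifies the limits, which do not depend on the subsequence. ∎

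**Proof of Theorem 3.2.** Part 1 is Proposition A.1 with $P_n=Q$.

For part 2, take $P_n=Q_n$. For continuous $g$ of compact support, $\int g\,d\mu_n$ has mean tending to $p(z)\int g$ and variance $O(1/N_n)$. Apply this to a countable family of such functions that determines vague convergence. Every subsequence then has a further one along which the hypotheses of Proposition A.1 hold almost surely. This gives convergence in probability.

For part 3, keep $r=\lambda^{1/(m+4)}$ and the constant $c$ of (6). Fix $R$ with
$$cR^2>\max\big(\sup\bar e,\ 8\|\psi\|^2\sup_nN_n\big).$$
The event that no $X_i$ lies in $\chi(rRB)$ has probability $\exp(-(1+o(1))\,p(z)\kappa_mR^mN_n)$. It suffices to show that the depth vanishes on this event for large $n$.

On it, (6) gives $\psi(X_i)/r^2\ge cR^2$ for all $i$, so $\psi$ has zero loss in (1). Hence Lemma 2.2 applies, and the minimiser satisfies $\|h\|\le\|\psi\|$. Suppose some $X_i$ had positive loss. Adding a positive multiple of $\psi$ increases no loss term, so the right derivative of the objective at $h$ in the direction $\psi$ would be at most
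$$-cR^2/n+8r^m\|\psi\|^2<0 .$$
This contradicts optimality. ∎

### A.2 Statistical convergence

Take $z=0$, with $r$ as in (4) and $\psi$ as in (3). Put
$$\mu(Z)=\frac{Q_n(rZ)}{p(z)r^d},\qquad\nu=\mu-\mathrm{Leb}.$$
Let $\mathcal Z$ be the family of subsets of $2B$ cut out by at most three polynomial inequalities, strict or not, of degree at most $2$. Define
$$\varepsilon=\sup\Big\{\Big|\int_Zq\,d\nu\Big|:\ Z\in\mathcal Z,\ q\text{ a monomial of degree}\le2\Big\},\qquad\eta=\varepsilon+r,$$
$$\zeta(t)=\sup\Big\{\Big|\int(\mathbf 1_Z-\mathbf 1_B)|u|^2d\nu\Big|:\ Z\in\mathcal Z,\ (1-t)B\subset Z\subset(1+t)B\Big\}.$$

**Lemma A.2.** There are $\eta_0,C_0>0$, depending only on $k$, $\theta$, $d$ and $A$, such that for every sample in $S$ with $\eta\le\eta_0$,
$$\Big|\frac{\hat p_n(z)}{p(z)}-\int\Theta\,d\mu\Big|\le C_0\big(\eta^2+\zeta(C_0\eta)\big).$$

*Proof.* For $h\in\mathcal H_0$, let $G_h(u)=\bar e(ru)-r^{-2}h(ru)$. The expression in braces in (1), divided by $p(z)r^d$, is
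$$\Phi(h)=\int(G_h)_+\,d\mu+\sigma\|h\|^2,\qquad\sigma=\frac{\tau\kappa_d}{8d(d+2)} .$$
By (3),
$$2\sigma\langle\psi,h\rangle=\frac{\kappa_d}{2(d+2)}\Delta h(0)=\int_B\tfrac12u^\top\nabla^2h(0)u\,du.\tag{9}$$
Also by (3), $G_\psi=1-|u|^2+O(r^2)$ on $2B$, and $\psi\ge3r^2$ on $S\setminus2rB$ for small $r$. Since $\bar e\le1$, we have $G_\psi<0$ $\mu$-almost everywhere outside $2B$. Thus $V_\lambda(z|Q_n)=O(r^d)$, and Lemma 2.2 applies.

Let $h=\psi+\phi$ minimise $\Phi$. Put $v=\nabla\phi(0)/r$ and $M=\frac12\nabla^2\phi(0)$, so that $M=O(\|\phi\|)$. On $2B$,
$$\delta(u):=r^{-2}\phi(ru)=v\cdot u+u^\top Mu+O(r\|\phi\|).$$

*Step 1: $|v|+\|\phi\|=O(\eta)$.* By convexity,
$$\Gamma:=(G_\psi-\delta)_+-(G_\psi)_++\delta\,\mathbf 1_{\{G_\psi>0\}}\ge0.$$
Up to a $\mu$-null set, $\{G_\psi>0\}$ differs from $B$ only within a shell of width $O(r^2)$. This shell has $\mu$-mass $O(\eta)$. So (9) and the definition of $\varepsilon$ give
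$$\int_{\{G_\psi>0\}}\delta\,d\mu=2\sigma\langle\psi,\phi\rangle+O\big(\eta(|v|+\|\phi\|)\big).$$
The inequality $\Phi(h)\le\Phi(\psi)$ therefore implies
$$\int\Gamma\,d\mu+\sigma\|\phi\|^2\le C\eta(|v|+\|\phi\|).\tag{10}$$

Let $\Lambda$ be a large constant and $\eta_0\le1/\Lambda$. Suppose $|v|\ge\Lambda(\|\phi\|+\eta)$, and put $t=\min(|v|,1)$, so that $t\ge\Lambda\eta$. The set
$$Z=\{u:\ 1+t/16<|u|<1+t/8,\ \ v\cdot u<-|v|/2\}$$
belongs to $\mathcal Z$, so $\mu(Z)\ge ct-\varepsilon\ge ct/2$. On $Z$ we have $G_\psi<0$, and hence
$$\Gamma\ge1-(1+t/8)^2+|v|/2-C(\|\phi\|+r^2)\ge|v|/8 .$$
Then (10) gives $ct|v|/16\le2C\eta|v|$, which is false for large $\Lambda$. Hence $|v|<\Lambda(\|\phi\|+\eta)$. Now (10) gives $\|\phi\|^2\le C\eta(\|\phi\|+\eta)$, and the claim follows.

*Step 2: localisation.* For $|x|\ge2r$, Step 1 gives $|\phi(x)|\le C\eta\min(|x|^2,1)$. Hence $h\ge\frac23\psi\ge2r^2$ on $S\setminus2rB$, and $G_h<0$ $\mu$-almost everywhere outside $2B$. On $2B$ we have $G_h=\Pi_1+O(\eta^2)$, where
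$$\Pi_t(u)=1-|u|^2-t(v\cdot u+u^\top Mu).$$
Up to $\mu$-null sets, therefore,
$$Z_-\subset\{G_h>0\}\subset\{G_h\ge0\}\subset Z_+,\qquad Z_\pm=\{\Pi_1>\mp C\eta^2\}.$$
The ellipsoids $Z_\pm$ have radius $1-\frac12(v\cdot\xi+\xi^\top M\xi)+O(\eta^2)$ in the unit direction $\xi$. Write $\varrho=\eta^2+\zeta(C\eta)$. Integrating the Lebesgue part of $\mu$ in polar coordinates gives
$$\int_{Z_\pm}|u|^2d\mu=\frac{d\kappa_d}{d+2}-\frac{\kappa_d}2\operatorname{tr}M+\int_B|u|^2d\nu+O(\varrho).\tag{11}$$

*Step 3: the trace of $M$.* Let $\Psi(u)=r^{-2}\psi(ru)$. It is nonnegative, and equals $|u|^2+O(r^2)$ on $2B$. The one-sided derivatives of $t\mapsto\Phi(h+t\psi)$ at its minimum $t=0$ give
$$\int_{\{G_h>0\}}\Psi\,d\mu\le2\sigma\langle\psi,h\rangle\le\int_{\{G_h\ge0\}}\Psi\,d\mu .$$
By (9), the middle term is $\frac{\kappa_d}{d+2}(d+\operatorname{tr}M)$. Comparing with (11),
$$\frac{\kappa_d}{d+2}\operatorname{tr}M=\frac2{d+4}\int_B|u|^2d\nu+O(\varrho).\tag{12}$$

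*Step 4: the loss.* We have
$$\int\big((\Pi_1)_+-(\Pi_0)_+\big)d\mu=-\int_0^1\!\!\int_{\{\Pi_t>0\}}(v\cdot u+u^\top Mu)\,d\mu\,dt=-\frac{\kappa_d}{d+2}\operatorname{tr}M+O(\eta^2).$$
Indeed, replacing $\mu$ by Lebesgue measure costs $O(\eta\varepsilon)$, and then replacing $\{\Pi_t>0\}$ by $B$ costs $O(\eta^2)$. With Step 2 and (12), this gives
$$\frac{\mathcal D_\lambda(z|Q_n)}{p(z)r^d}=\frac{2\kappa_d}{d+2}+\int_B\Big(1-\frac{d+6}{d+4}|u|^2\Big)d\nu+O(\varrho).$$
By (2) and (4), $L_\lambda(z)=\frac{2\kappa_d}{d+2}p(z)r^d$. Hence
$$\frac{\mathcal D_\lambda(z|Q_n)}{L_\lambda(z)}=1+\frac4{d+4}\int\Theta\,d\nu+O(\varrho).$$
The ratio $\hat p_n(z)/p(z)$ is this quantity raised to the power $(d+4)/4$. Both $\int\Theta\,d\nu$ and $\varrho$ are $O(\eta)$, and $\int\Theta=1$. A first-order expansion of the power proves the lemma. ∎

We use two standard maximal inequalities for a VC-subgraph class $\mathcal G$. Their constants depend only on the VC index.

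- If $\mathcal G$ has envelope $F$, then $\mathbb E\sup_{g\in\mathcal G}|\int g\,d(Q_n-Q)|\le Cn^{-1/2}\|F\|_{L^2(Q)}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
- If $|g|\le1$ and $\int g^2dQ\le b^2\le1/4$ for all $g\in\mathcal G$, the same expectation is at most $C\big(b\sqrt{\log(1/b)/n}+\log(1/b)/n\big)$ (Giné and Guillou, 2001, Proposition 2.1).

Evaluate the integrands defining $\varepsilon$ and $\zeta$ at $(x-z)/r$. Their subgraphs are Boolean combinations of boundedly many quadratic inequalities. They therefore form bounded VC-subgraph classes whose index depends only on $d$, even when $z$ and $r$ vary.

**Proof of Theorem 5.1.** Since $p_0\le p(z)\le A$, we have $r\asymp\lambda^{1/(d+4)}$ uniformly. Put $N=n\lambda^{d/(d+4)}\asymp nr^d$ and $s'=\min(s,1)$. Split $\nu=\nu_1+\nu_2$, where $\nu_1=\mathbb E\nu$.

On $2B$, the measure $\nu_1$ has density $p(z+ru)/p(z)-1=O(r^{s'})$. It contributes $O(r^{s'})$ to $\varepsilon$ and $O(tr^{s'})$ to $\zeta(t)$. Since $\Theta$ is even, $\int\Theta\,d\nu_1=O(r^s)$.

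Define $\varepsilon_2$ and $\zeta_2$ like $\varepsilon$ and $\zeta$, with $\nu_2$ in place of $\nu$. Then $\eta\le Cr^{s'}+\varepsilon_2$. Since $2s'\ge s$, the error in Lemma A.2 is at most
$$C\big(r^s+\varepsilon_2^2+\zeta_2(C_0\eta)\big).\tag{13}$$

Apply the first maximal inequality with envelopes supported on a ball and on a shell. It gives
$$\mathbb E\varepsilon_2\le CN^{-1/2},\qquad\mathbb E\zeta_2(t)\le C(t/N)^{1/2}.$$
Take $t_n=(r^{s'}+N^{-1/2})^{1/2}$, which tends to $0$. Then $C_0\eta\le t_n$ with probability tending to $1$. So Lemma A.2 applies, and (13) is $O(r^s)+o_{\mathbb P}(N^{-1/2})$. This proves (5).

The sum in (5) has bias $O(r^s)$ and variance $(1+o(1))\,p(z)\int\Theta^2/(nr^d)$. This gives part 1, and Lindeberg's theorem gives part 3.

For part 2, apply the second maximal inequality to the class indexed by all $z$ with $p(z)\ge p_0$, with $b^2\asymp\lambda^{d/(d+4)}$. It gives $\sup_z\varepsilon_2=O_{\mathbb P}(\sqrt{\log n/N})$. So Lemma A.2 applies at all these points at once, with probability tending to $1$. Both $\zeta_2$ and $\int\Theta\,d\nu_2$ are $O(\varepsilon_2)$. Hence
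$$\sup_{z:\,p(z)\ge p_0}|\hat p_n(z)-p(z)|=O_{\mathbb P}\big(\lambda^{s/(d+4)}+\sqrt{\log n/N}\big),$$
which is the stated rate. ∎

### A.3 ReLU networks

**Proof of Theorem 6.1.** Take $z=0$ and $r=\lambda^{1/(d+1)}$. As in Appendix A.1, it suffices to treat distributions $P_n$ for which $r^{-d}P_n(r\,\cdot)$ converges vaguely to $p(z)$ times Lebesgue measure. For a network, put $t=r\Omega/2$, so that its penalty is $2tr^d$. Note that
$$p(z)\int(1-c_dt|u|)_+\,du=at^{-d},\qquad a=\frac{\kappa_d\,p(z)}{(d+1)c_d^d}.$$

*Upper bound.* Given $\varepsilon\in(0,1)$, the uniform law of large numbers provides unit vectors $\xi^1,\dots,\xi^J$ such that $J^{-1}\sum_j\langle\xi^j,u\rangle_+\ge(1-\varepsilon)c_d|u|$ for all $u$. The network
$$f(x)=-1+\frac{2t}{rJ}\sum_j\langle\xi^j,x\rangle_+$$
has $\Omega=2t/r$ once its inner and outer weights are balanced. Letting $\varepsilon\to0$ after $n\to\infty$, the optimal objective divided by $r^d$ has limit superior at most $\min_t(at^{-d}+2t)$.

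*Lower bound.* Nearly optimal networks therefore have $t$ bounded and $f(0)\le-1+o(1)$. Put $F(u)=\frac12(f(ru)-f(0))$, so that
$$\tfrac12(1-f(ru))\ge1-o(1)-F(u).$$
Since $\sum_j|a_j||w_j|\le\Omega$, the function $F$ is $t$-Lipschitz. By the symmetry of $\xi_1$, for all $\rho\ge0$ and $b\in\mathbb R$,
$$\mathbb E(\rho\xi_1+b)_+-b_+=\mathbb E(\rho\xi_1-|b|)_+\in[0,c_d\rho].$$
Summing over neurons, the mean of $F$ on the sphere of radius $\rho$ is at most $c_dt\rho$.

By the Arzelà–Ascoli theorem, any subsequence has a further one along which $t\to t_0$ and $F\to F_0$ locally uniformly. Jensen's inequality on each sphere then gives
$$\liminf r^{-d}\,\mathcal D^{\rm MLP}_\lambda(z|P_n)\ge p(z)\int(1-F_0)_+\,du\ge at_0^{-d}.$$
Comparing with the upper bound, $t_0$ is the unique minimiser $(da/2)^{1/(d+1)}$ of $at^{-d}+2t$. The rescaled loss thus converges to $at_0^{-d}=a^{1/(d+1)}(2/d)^{d/(d+1)}$, as stated. ∎
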